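\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\WW}{\mathscr{W}}
\newcommand{\bx}{\bar{x}}
\newcommand{\bu}{\bar{u}}
\newcommand{\bp}{\bar{p}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tran}{^{\mathsf{T}}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bdry}{bdry}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[Optimality criterion for a $\W^{1,2}$-controlled sweeping process]{Nonsmooth optimality criterion for a $\W^{1,2}$-controlled sweeping process: An elementary proof}
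\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.} We give a short, self-contained proof of the weak Pontryagin principle of Nour and Zeidan \cite{NZ} for {\it $\CC\times\W^{1,2}$-local minimizers} of a Mayer problem governed by a perturbed sweeping process. The hypotheses and conclusions are those of \cite{NZ}. In particular, the sweeping set is fixed and compact with $\CC^{1,1}$ boundary, the perturbation is measurable in time and Lipschitz in state and control, and the control sets satisfy a pointedness constraint qualification. The proof rests on mollification and Fermat's rule, and it invokes no maximum principle.

\noindent{\bf Keywords.} Controlled sweeping process; Local minimizers; Necessary optimality conditions; Mollification; Inward variations.}

\section{Introduction}

The {\it sweeping process} of Moreau \cite{moreau}, which arose in elastoplasticity, describes a point kept inside a set by a reaction normal to the boundary. This reaction depends discontinuously on the state. The classical necessary conditions of optimal control therefore do not apply directly, and one usually argues by approximation.

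Discrete approximations are used, for instance, in \cite{CM,CMNP}, and penalty approximations in \cite{BK,AC,BBR}. The {\it exponential penalization} of de Pinho, Ferreira and Smirnov \cite{PFS,PFS2} was adapted to nonsmooth data and measurable controls in \cite{ZNS,NZ22}. Nour and Zeidan then applied it to $\W^{1,2}$-controls, first for an autonomous perturbation \cite{NZa} and next for one that is measurable in time \cite[Theorem 2.2]{NZ}. The only proof of the latter theorem known to us runs through three papers. The approximation theory comes from \cite[Sections 3--5]{NZ22}. In \cite{NZ}, the control is made a state variable and the nonsmooth maximum principle with {\it state constraints} \cite[Chapter 9]{vinter} is applied. This creates a second adjoint arc and a further measure, both of which enter the nontriviality condition. Their elimination and the passage to the limit are taken from the proof of \cite[Theorem 4.8]{NZa}.

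Our goal is to prove the same theorem, under the same hypotheses, by elementary means. Two observations make this possible.
\begin{itemize}
\item The constraint qualification provides {\it inward directions}, along which every control near the optimal one can be varied without leaving the control sets. These variations already give the weak maximization condition. The extra arc and measure never appear, and nontriviality is just a normalization.
\item Trajectories of a bounded interior penalization stay at a distance of order at least $k^{-1}$ from the boundary. We can thus smooth the dynamic and the cost at the scale $k^{-2}$ using interior values only. Fermat's rule then replaces the maximum principle, and its limit involves exactly the reduced subdifferentials of \cite{NZ}.
\end{itemize}

The separate tools are known. Interior approximation with a shifted initial point, and the reduced subdifferentials, come from \cite{ZNS,NZ22}; the shift of the target is as in \cite{NZ}. The two adjoint estimates in Step 3 are those of the penalty method, see \cite{BK,PFS} and \cite[Section 4]{PFS2}. Mollification in nonsmooth control goes back to Warga \cite{warga}, and Barbu \cite{barbu} used it with a localizing cost term for variational inequalities. Decoupling endpoint data by penalties is standard \cite{CLSW,mord}. Lemma \ref{inward}$(a)$ is a time-dependent form of Rockafellar's description of the interior of the Clarke tangent cone \cite{rock}. Apart from textbook facts, we prove everything that we use.

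Section \ref{main} contains the notations, the problem, the hypotheses and the theorem. The proof occupies Section \ref{proof}. Section \ref{example} shows by an example that the constraint qualification cannot be removed.

\section{Main result}\label{main}

\subsection{Basic notations}
\begin{itemize}
\item $B_r(y)$ and $\bar B_r(y)$ are the open and closed Euclidean balls, $B$ and $\bar B$ are the unit balls, $d(\cdot,S)$ is the distance to $S$, and $S^\circ:=\{q:\ip{q}{v}\le0\ \forall v\in S\}$.
\item On $\W^{1,2}([0,1];\R^m)$ we use the inner product $\ip{u}{w}_H:=\ip{u(0)}{w(0)}+\int_0^1\ip{\dot u}{\dot w}\,dt$. Then $\|u\|_\infty\le2\|u\|_H$, and weakly convergent sequences converge uniformly.
\item $N^P_S$, $N^L_S$ and $N_S$ are the proximal, limiting and Clarke normal cones to a closed set $S$. The proximal and Clarke subdifferentials are $\partial^P$ and $\partial$. Recall that $N^P_S(s)$ is convex, that $N^L_S$ has a closed graph, and that $-\nabla h(s)\in N^L_S(s)$ if a $\CC^1$ function $h$ has a local minimum over $S$ at $s$.
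\item $S$ is {\it $r$-prox-regular} if $\ip{\pi}{y-s}\le\frac{\|\pi\|}{2r}\|y-s\|^2$ for all $s,y\in S$ and $\pi\in N^P_S(s)$.
\item For a closed-valued multifunction $U$, the cone $\bar N^L_{U(t)}(z)$ consists of the limits of vectors $\pi_i\in N^L_{U(t_i)}(z_i)$ with $z_i\in U(t_i)$ and $(t_i,z_i)\to(t,z)$. Using $N^P$ here gives the same cone.
\item For a map $h$ that is Lipschitz on a closed set $S$, and for $z$ in the closure of $\inte S$,
\[
\partial_\ell h(z):=\conv\{\lim Dh(z_i): z_i\to z,\ z_i\in\mathcal O\},
\]
where $\mathcal O$ is any full-measure subset of $\inte S$ on which $h$ is differentiable. This set is compact. For scalar $h$ we put
\[
\partial^L_\ell h(z):=\{\lim\gamma_i:\gamma_i\in\partial^Ph(z_i),\ z_i\to z,\ z_i\in\inte S\}.
\]
If $\nabla h$ is Lipschitz on $\inte S$, then $\nabla_\ell h$ is its continuous extension and $\partial^2_\ell h:=\partial_\ell(\nabla_\ell h)$. These are the notions of \cite[Section 2.2]{NZa}.
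\item {\it Helly's theorem}: if $(p_k)$ is bounded in $\W^{1,1}$, then a subsequence converges at every point of $[0,1]$ to some $p\in BV$, and $\int_0^1\ip{h}{\dot p_k}\,dt\to\int_{[0,1]}\ip{h}{dp}$ for every continuous $h$.
\item {\it Mazur's lemma} is used in this form: if $v_k\to v$ weakly* in $L^\infty$, the sets $\Gamma(t)$ are closed and convex, and $d(v_k(t),\Gamma(t))\to0$ a.e., then $v(t)\in\Gamma(t)$ a.e. Indeed, suitable convex combinations of the tails of $(v_k)$ converge a.e.\ to $v$.
\end{itemize}

\subsection{Statement of the problem $(P)$ and hypotheses}
The data are $f\colon[0,1]\times\R^n\times\R^m\to\R^n$, $\varphi\colon\R^n\to\R\cup\{\infty\}$, $g\colon\R^{2n}\to\R\cup\{\infty\}$, two sets $C_0,C_1\subset\R^n$, and $U\colon[0,1]\rightrightarrows\R^m$. Put $C:=\dom\varphi$ and
\[
\WW:=\{u\in\W^{1,2}([0,1];\R^m):u(t)\in U(t)\ \ \forall t\in[0,1]\}.
\]
Problem $(P)$ is to minimize $g(x(0),x(1))$ over the {\it admissible} pairs, that is, the pairs $(x,u)\in\W^{1,1}([0,1];\R^n)\times\WW$ with $x(0)\in C_0$, $x(1)\in C_1$ and
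\begin{equation}\tag{$D$}
\dot x(t)\in f(t,x(t),u(t))-\partial\varphi(x(t))\quad\text{a.e.}
\end{equation}
An admissible pair $(\bx,\bu)$ is a {\it $\CC\times\W^{1,2}$-local minimizer}, with associated $\delta>0$, if it is optimal among the admissible pairs satisfying
\begin{equation}\label{near}
\|x-\bx\|_\infty\le\delta,\qquad\|u-\bu\|_\infty\le\delta,\qquad\|\dot u-\dot{\bu}\|_2^2\le\delta .
\end{equation}
Write $\bar{\mathbb B}_\delta(\bx):=\bigcup_t\bar B_\delta(\bx(t))$, likewise for $\bu$, and $\mathbb U:=\bigcup_tU(t)$. The hypotheses of \cite{NZ} are the following, for some positive constants $\tilde\rho,M_\ell,\rho,\eta,L_g$.
\begin{enumerate}[label=\textbf{H\arabic*}:]
\item $f(\cdot,x,u)$ is measurable whenever $x\in C\cap\bar{\mathbb B}_\delta(\bx)$ and $u\in(\mathbb U+\tilde\rho\bar B)\cap\bar{\mathbb B}_\delta(\bu)$. For a.e.\ $t$, the map $f(t,\cdot,\cdot)$ is $M_\ell$-Lipschitz on
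\[
[C\cap\bar B_\delta(\bx(t))]\times[(U(t)+\tilde\rho\bar B)\cap\bar B_\delta(\bu(t))],
\]
and its norm is at most $M_\ell$ at the points of this set with $u\in U(t)$.
\item $C=\{\psi\le0\}$ for a function $\psi\colon\R^n\to\R$, where: (H2.1) $\psi$ is $\CC^{1,1}$ on $C+\rho B$; (H2.2) $\|\nabla\psi\|>2\eta$ on $\{\psi=0\}$; (H2.3) $\psi$ is coercive; (H2.4) $\inte C$ is connected.
\item $\varphi$ is Lipschitz on $C$, and it has a Lipschitz gradient on $\inte C$.
\item (H4.1) $C_0$ is a nonempty closed subset of $C$; (H4.2) $U$ has a measurable graph and closed, uniformly bounded values; (H4.3) $C_1$ is nonempty and closed; (H4.4) $U$ is lower semicontinuous; (H4.5) for every $t$, the cone $\conv\bar N^L_{U(t)}(\bu(t))$ is pointed, that is, it contains no line.
\item $g$ is $L_g$-Lipschitz on $\tilde C_0\times\tilde C_1$, where $\tilde C_i:=[(C_i\cap\bar B_\delta(\bx(i)))+\tilde\rho\bar B]\cap C$.
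\end{enumerate}
The reduced subdifferentials of $f(t,\cdot,\cdot)$ and $g$ are taken relative to the sets in (H1) and (H5), and those of $\varphi$ and $\psi$ relative to $C$. By (H2), $C$ is compact, $\bdry C=\{\psi=0\}$, and $\inte C=\{\psi<0\}$ is dense in $C$. Since normal cones are local and $\bu$ is continuous,
\[
N(t):=\bar N^L_{U(t)}(\bu(t))=\bar N^L_{U(t)\cap\bar B_\delta(\bu(t))}(\bu(t)).
\]

\begin{remark}\label{local}
The theorem below involves $f(t,\cdot,\cdot)$ only near $(\bx(t),\bu(t))$, and its conclusions do not depend on $\delta$. We may therefore multiply $f$ by $\chi(x-\bx(t),u-\bu(t))$, where $\chi$ is smooth, equals $1$ near the origin, and has support in $B_{\min\{\delta,\tilde\rho\}}(0)$. We also set $f=0$ at the exceptional times of (H1). We then decrease $\delta$ so that $(\bx,\bu)$ is still optimal under \eqref{near} and $\delta\le\min\{1,\tilde\rho\}$. From now on:
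\begin{itemize}
\item $f$ is measurable in $t$, and there is $M$ such that $f(t,\cdot,\cdot)$, $\nabla_\ell\varphi$, $\psi$ and $\nabla\psi$ are bounded by $M$ and $M$-Lipschitz for $x\in C$, $u\in\R^m$;
\item $g$ is $L_g$-Lipschitz on $Q:=[C\cap\bar B_\delta(\bx(0))]\times[C\cap\bar B_\delta(\bx(1))]\subset\tilde C_0\times\tilde C_1$.
\end{itemize}
\end{remark}

We need two facts about $(D)$. Throughout, $K$ denotes a constant that may change from line to line and does not depend on $t$ or on the index $k$ used later.

{\it The multiplier.} Near a boundary point of $C$, flattening the boundary and making a first-order reflection extends $\varphi|_C$ to a $\CC^1$ function. So $\varphi$ is locally a $\CC^1$ function plus the indicator of $C$, and $\partial\varphi=\nabla_\ell\varphi+N_C$ on $C$. Put $F:=f-\nabla_\ell\varphi$. Then $(D)$ says that $x$ has values in $C$ and that, for some function $\xi$,
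\begin{equation}\label{xi}
\dot x=F(t,x,u)-\xi\nabla\psi(x),\qquad\xi\ge0,\qquad\xi\,\psi(x)=0\qquad\text{a.e.}
\end{equation}
Let $I^0(x):=\{t:\psi(x(t))=0\}$ and $I^-(x):=[0,1]\setminus I^0(x)$. We take $\xi=0$ on all of $I^-(x)$. Almost everywhere on $I^0(x)$ we have $\frac{d}{dt}\psi(x)=0$, so that $\xi=\ip{F}{\nabla\psi}/\|\nabla\psi\|^2\le M/\eta$ there. Hence $\xi$ is measurable, bounded, and determined a.e.\ by $(x,u)$. The multiplier of $(\bx,\bu)$ is denoted by $\bar\xi$.

{\it Stability.} For $z\in\bdry C$ and $y\in C$ we have $\ip{\nabla\psi(z)}{y-z}\le K\|y-z\|^2$. This follows from Taylor's formula if $\|y-z\|\le\rho/2$, and from the Cauchy--Schwarz inequality otherwise. So every solution of $(D)$ satisfies $\frac{d}{dt}\|x-\bx\|^2\le K(\|x-\bx\|^2+\|u-\bu\|^2)$, by \eqref{xi}. Gronwall's lemma gives a constant $K_o$ such that
\begin{equation}\label{stab}
\|x-\bx\|_\infty\le K_o\big(\|x(0)-\bx(0)\|+\|u-\bu\|_\infty\big).
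\end{equation}

\subsection{Statement of the main result}

\begin{theorem}[{Nour and Zeidan \cite[Theorem 2.2]{NZ}}]\label{thm}
Assume that \textnormal{(H1)--(H5)} hold at a $\CC\times\W^{1,2}$-local minimizer $(\bx,\bu)$ of $(P)$ with associated $\delta$. Then there are $\lambda\ge0$, $\bp\in BV([0,1];\R^n)$, a finite signed Radon measure $\bar\nu$ supported on $I^0(\bx)$, and matrix-valued $L^\infty$-functions with
\[
(\bar\zeta(t),\bar\omega(t))\in\partial_\ell^{(x,u)}f(t,\bx(t),\bu(t)),\quad
\bar\theta(t)\in\partial^2_\ell\varphi(\bx(t)),\quad
\bar\vartheta(t)\in\partial^2_\ell\psi(\bx(t))\quad\text{a.e.},
\]
that satisfy the following conditions.
\begin{enumerate}[label=$(\roman*)$]
\item {\bf(Admissibility)} $\dot{\bx}=f(t,\bx,\bu)-\nabla_\ell\varphi(\bx)-\bar\xi\nabla\psi(\bx)$ a.e., and $\psi(\bx)\le0$ on $[0,1]$.
\item {\bf(Nontriviality)} $\|\bp(1)\|+\lambda=1$.
\item {\bf(Adjoint equation)} For every $h\in\CC([0,1];\R^n)$,
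\[
\int_{[0,1]}\ip{h}{d\bp}=\int_0^1\ip{h}{(\bar\theta-\bar\zeta\tran+\bar\xi\bar\vartheta)\bp}\,dt+\int_{[0,1]}\ip{h}{\nabla\psi(\bx)}\,d\bar\nu .
\]
\item {\bf(Complementary slackness)} $\bar\xi=0$ on $I^-(\bx)$, and $\bar\xi\ip{\nabla\psi(\bx)}{\bp}=0$ a.e.
\item {\bf(Transversality)}
\[
(\bp(0),-\bp(1))\in\lambda\,\partial^L_\ell g(\bx(0),\bx(1))+\big[N^L_{C_0}(\bx(0))\times N^L_{C_1}(\bx(1))\big].
\]
\item {\bf(Weak maximization)}
\[
\bar\omega(t)\tran\bp(t)\in\conv\bar N^L_{U(t)\cap\bar B_\delta(\bu(t))}(\bu(t))\quad\text{a.e.}
\]
Suppose also that, for some $\e_o,r>0$, all the sets $U(t)\cap\bar B_{\e_o}(\bu(t))$ are $r$-prox-regular. Then, for a.e.\ $t$, the point $\bu(t)$ maximizes over $u\in U(t)$ the function
\[
\ip{\bar\omega(t)\tran\bp(t)}{u}-\frac{\|\bar\omega(t)\tran\bp(t)\|}{\min\{\e_o,2r\}}\|u-\bu(t)\|^2 .
\]
\end{enumerate}
When $C_1=\R^n$ we have $\lambda>0$, and $(ii)$ can be replaced by $\lambda=1$.
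\end{theorem}

\begin{remark}
The proof does not use (H2.4), and from (H4.2) it uses only that the sets $U(t)$ are closed. Hypothesis (H4.4) is needed only for the second assertion of $(vi)$.
\end{remark}

\section{Proof of the main result}\label{proof}
There are three steps. The integer $k$ is always sufficiently large, and subsequences are not relabeled.

\subsection*{Step 1: Approximating problems for $(P)$}
Redefine $f(t,\cdot,\cdot)$, $\varphi$ and $\psi$ as zero for $x\notin C$, and convolve them with smooth probability densities supported in $k^{-2}\bar B$. Call the results $f_k(t,\cdot,\cdot)$, $\varphi_k$ and $\psi_k$. The redefinition serves only this purpose. Note that $\psi_k\le0$. Put
\[
\beta(s):=(M/\eta)^2\max\{s+4,0\}^2,
\]
so that $0\le\beta\le2\beta'\le K$ on $(-\infty,0]$, and consider the equation
\begin{equation}\tag{$D_k$}
\dot x=G_k(t,x,u):=f_k(t,x,u)-\nabla\varphi_k(x)-\beta(k\psi_k(x))\nabla\psi_k(x).
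\end{equation}
For fixed $k$, the field $G_k$ and its Jacobian in $(x,u)$ are measurable in $t$, and they are bounded and Lipschitz in $(x,u)$ uniformly in $t$. Hence $(D_k)$ has a unique solution for each $(x(0),u)\in\R^n\times\CC([0,1];\R^m)$. It is a $\CC^1$ function of these data, with derivative given by the linearized equation.

Let $C(k):=\{\psi<-1/k\}$. As $\psi$ is $M$-Lipschitz on $C$ and vanishes on $\bdry C$,
\begin{equation}\label{room}
\bar B_{1/(Mk)}(x)\subset\inte C\qquad\forall x\in C(k).
\end{equation}
For $x\in C(k)$ the convolutions thus involve interior points only. There, $f_k,\nabla\varphi_k,\psi_k,\nabla\psi_k$ differ from $f,\nabla\varphi,\psi,\nabla\psi$ by at most $Mk^{-2}$, and they and their Jacobians are bounded by $M$. By (H2.2) and compactness, $\|\nabla\psi\|\ge2\eta$ on $\{-5/k\le\psi\le0\}$. Consequently,
\begin{equation}\label{layer}
\|\nabla\psi_k(x)\|\ge\eta\ \text{ and }\ \ip{\nabla\psi(x)}{\nabla\psi_k(x)}\ge2\eta^2\quad\text{if }x\in C(k),\ k\psi_k(x)\ge-4.
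\end{equation}

\begin{lemma}\label{dyn}
Let $x_k$ solve $(D_k)$ with $x_k(0)\in C(k)$ and continuous controls $u_k$ that converge uniformly to $u$. Then $x_k$ stays in $C(k)$. Along a subsequence, $x_k\to x$ uniformly and $\xi_k:=\beta(k\psi_k(x_k))\to\xi$ weakly* in $L^\infty$, where $(x,u)$ solves $(D)$ with multiplier $\xi$.
\end{lemma}

\begin{proof}
Where $-2/k\le\psi<-1/k$ we have $k\psi_k\ge-3$, so \eqref{layer} gives
\[
\ip{\nabla\psi}{G_k}\le2M^2-2\eta^2\beta(-3)=0 .
\]
Hence $\psi(x_k)$ cannot rise to the value $-1/k$. It follows that $x_k$, $\dot x_k$ and $\xi_k$ are uniformly bounded, so the limits $x$ and $\xi\ge0$ exist along a subsequence, and $x$ has values in $C$. Passing to the limit in the integral form of $(D_k)$ and in $|\xi_k\psi_k(x_k)|\le K/k$ yields \eqref{xi}.
\end{proof}

If $\bx(0)\in\bdry C$, choose $v_o$ with $\ip{\nabla\psi(\bx(0))}{v_o}=2$; otherwise put $v_o=0$. Fix $\e>0$ so small that $2\e\le\delta$, $3K_o\e\le\delta$, and, for all large $k$,
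\[
a-v_o/k\in C(k)\qquad\forall a\in C\cap\bar B_\e(\bx(0)).
\]
The last property is clear in the interior case. In the boundary case it follows from the mean value theorem, because $\ip{\nabla\psi}{v_o}>1$ near $\bx(0)$.

Let $\bx_k$ solve $(D_k)$ with initial point $\bx(0)-v_o/k$ and control $\bu$. By Lemma \ref{dyn} and \eqref{stab}, $\bx_k\to\bx$ uniformly. In particular, $d_k:=\bx_k(1)-\bx(1)\to0$. Problem $(P_k)$ is to minimize
\begin{align*}
J_k(a,b,y,u):={}&g(y)+\tfrac{k^2}{2}\|(x(0),x(1))-y\|^2+\tfrac{k^2}{2}\|x(1)-d_k-b\|^2\\
&+\tfrac12\|a-\bx(0)\|^2+\tfrac12\|u-\bu\|_H^2
\end{align*}
over $a\in C_0\cap\bar B_\e(\bx(0))$, $b\in C_1$, $y\in Q$, and $u\in\WW$ with $\|u-\bu\|_H\le\e$. Here $x$ is the solution of $(D_k)$ with initial point $a-v_o/k$ and control $u$. The four variables are constrained separately, and $J_k$ is $\CC^1$ in $(a,u)$.

\begin{lemma}\label{conv}
Problem $(P_k)$ has a solution $(a_k,b_k,y_k,u_k)$. Let $x_k$ be its trajectory. Along a subsequence, $\|u_k-\bu\|_H\to0$, $x_k\to\bx$ uniformly, $\xi_k\to\bar\xi$ weakly*, and both $(a_k,b_k)$ and $y_k$ tend to $(\bx(0),\bx(1))$.
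\end{lemma}

\begin{proof}
Minimizing sequences are bounded, and for weak sequential convergence the constraints are closed and $J_k$ is lower semicontinuous. So a solution exists. Comparison with $a=\bx(0)$, $b=\bx(1)$, $y=(\bx_k(0),\bx_k(1))$, $u=\bu$ gives
\begin{equation}\label{comp}
J_k(a_k,b_k,y_k,u_k)\le g(\bx_k(0),\bx_k(1))\longrightarrow g(\bx(0),\bx(1)).
\end{equation}
Pass to a subsequence along which $u_k\to u$ weakly in $\W^{1,2}$ and $(x_k,\xi_k)\to(x,\xi)$ as in Lemma \ref{dyn}. Then $a_k\to x(0)$. Since $g$ is bounded on $Q$, \eqref{comp} forces $y_k\to(x(0),x(1))$ and $b_k\to x(1)$. Thus $(x,u)$ is admissible. It satisfies \eqref{near}, by \eqref{stab} and the choice of $\e$. Therefore $\lim g(y_k)=g(x(0),x(1))\ge g(\bx(0),\bx(1))$, and \eqref{comp} shows that $a_k\to\bx(0)$ and $\|u_k-\bu\|_H\to0$. Finally, $x=\bx$ by \eqref{stab}, and so $\xi=\bar\xi$.
\end{proof}

\subsection*{Step 2: Fermat's rule for the approximating problems}
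Let $S(t)$ be the possibly empty set of unit vectors of $N(t)$. By the definition of $\bar N^L$, the graph of $S$ is compact. Consider the open convex cones
\[
T(t):=\{v\in\R^m:\ip{\pi}{v}<0\ \ \forall\pi\in S(t)\}.
\]
We call $w\in\W^{1,2}([0,1];\R^m)$ {\it inward} if $w(t)\in T(t)$ for all $t$.

\begin{lemma}\label{inward}
\begin{enumerate}[label=$(\alph*)$]
\item For each inward $w$ there is $\tau>0$ such that $u+sw\in\WW$ whenever $u\in\WW$, $\|u-\bu\|_\infty\le\tau$ and $0\le s\le\tau$.
\item If $q\in L^1$ and $\int_0^1\ip{q}{w}\,dt\le0$ for all inward $w$, then $q(t)\in\conv N(t)$ a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ There is $\kappa>0$ such that
\[
\ip{\pi}{w(t)}\le0\quad\text{for all }t\in[0,1],\ z\in U(t)\cap\bar B_\kappa(\bu(t)),\ \pi\in N^P_{U(t)}(z).
\]
Otherwise, a limit of unit normals would give some $t$ and $\pi\in S(t)$ with $\ip{\pi}{w(t)}\ge0$. Put $\tau:=\kappa/(1+2\|w\|_\infty)$, fix $t$, and let $\Delta(s):=d(u(t)+sw(t),U(t))^2$. For $s\in[0,\tau]$, let $z$ be a point of $U(t)$ nearest to $u(t)+sw(t)$. Then $\pi:=u(t)+sw(t)-z$ belongs to $N^P_{U(t)}(z)$. Also $\|\pi\|\le s\|w(t)\|$, whence $\|z-\bu(t)\|\le\kappa$. So, for $h>0$,
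\[
\Delta(s+h)\le\|\pi+hw(t)\|^2\le\Delta(s)+h^2\|w(t)\|^2 .
\]
The locally Lipschitz function $\Delta$ is thus nonincreasing on $[0,\tau]$. Since $\Delta(0)=0$, it vanishes there.

$(b)$ By (H4.5), the compact set $\conv S(t)$ does not contain $0$. Hence $\conv N(t)$ is closed and, by separation, $T(t)\ne\emptyset$. The sets $O_v:=\{t:v\in T(t)\}$, $v\in\R^m$, therefore cover $[0,1]$. They are relatively open because the graph of $S$ is compact. A smooth partition of unity $(\phi_i)$ subordinate to a finite subcover $(O_{v_i})$ gives an inward function $w_o:=\sum_i\phi_iv_i$.

If $\phi\ge0$ is smooth with support in $O_v$, then $\phi v+sw_o$ is inward for all $s>0$. Letting $s\to0$ and varying $\phi$, we get $\ip{q(t)}{v}\le0$ a.e.\ on $O_v$. Applying this to all $v\in\mathbb Q^m$ shows that $q(t)\in T(t)^\circ$ a.e. Every $v\in N(t)^\circ$ is the limit of the vectors $v+sw_o(t)\in T(t)$ as $s\downarrow0$. Hence $q(t)\in N(t)^{\circ\circ}=\conv N(t)$ a.e.
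\end{proof}

Along the solutions given by Lemma \ref{conv}, define the uniformly bounded matrix functions
\[
(\zeta_k,\omega_k):=D_{(x,u)}f_k(t,x_k,u_k),\qquad\theta_k:=\nabla^2\varphi_k(x_k),\qquad\vartheta_k:=\nabla^2\psi_k(x_k).
\]

\begin{lemma}\label{fermat}
For large $k$ we have $y_k\in\inte Q$, and there are $\gamma_k\in\partial^Pg(y_k)$ with $\|\gamma_k\|\le2L_g$, $\lambda_k>0$, and $p_k\in\W^{1,1}([0,1];\R^n)$ such that
\begin{gather}
\|p_k(1)\|+\lambda_k=1,\label{k1}\\
\dot p_k=(\theta_k-\zeta_k\tran+\xi_k\vartheta_k)p_k+\nu_k\nabla\psi_k(x_k),\label{k2}\\
\big(p_k(0)-\lambda_k(a_k-\bx(0)),\,-p_k(1)\big)\in\lambda_k\gamma_k+\big[N^L_{C_0}(a_k)\times N^L_{C_1}(b_k)\big],\label{k3}
\end{gather}
where $\nu_k:=k\beta'(k\psi_k(x_k))\,\sigma_k$ and $\sigma_k:=\ip{\nabla\psi_k(x_k)}{p_k}$. Moreover, for each inward $w$ and all $k$ beyond an index depending on $w$,
\begin{equation}\label{k4}
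\int_0^1\ip{\omega_k\tran p_k}{w}\,dt\le\lambda_k\ip{u_k-\bu}{w}_H .
\end{equation}
\end{lemma}

\begin{proof}
We vary $y$, $b$ and $(a,u)$ in turn. Put $X_k:=(x_k(0),x_k(1))\in Q$. The point $y_k$ minimizes $g(y)+\frac{k^2}{2}\|X_k-y\|^2$ over $Q$. Comparison with $y=X_k$ gives $\|X_k-y_k\|\le2L_gk^{-2}$. So $y_k\in\inte Q$, by \eqref{room} and Lemma \ref{conv}, and
\[
\gamma_k=(\gamma_k^0,\gamma_k^1):=k^2(X_k-y_k)\in\partial^Pg(y_k).
\]
Next, $b_k$ is a point of $C_1$ nearest to $x_k(1)-d_k$, so $\pi_k:=k^2(x_k(1)-d_k-b_k)\in N^P_{C_1}(b_k)$. Define $\lambda_k:=(1+\|\gamma_k^1+\pi_k\|)^{-1}$, and let $p_k$ solve
\[
\dot p_k=-D_xG_k(t,x_k,u_k)\tran p_k,\qquad p_k(1)=-\lambda_k(\gamma_k^1+\pi_k).
\]
This gives \eqref{k1}, \eqref{k2} and the second component of \eqref{k3}.

The derivative $z$ of the trajectory with respect to $(a,u)$, in a direction $(\alpha,w)$, solves $\dot z=D_xG_k(t,x_k,u_k)z+\omega_kw$ with $z(0)=\alpha$. Hence $\frac{d}{dt}\ip{p_k}{z}=\ip{\omega_k\tran p_k}{w}$, and the derivative of $\lambda_kJ_k$ in that direction equals
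\[
\ip{\lambda_k\gamma_k^0+\lambda_k(a_k-\bx(0))-p_k(0)}{\alpha}+\lambda_k\ip{u_k-\bu}{w}_H-\int_0^1\ip{\omega_k\tran p_k}{w}\,dt .
\]
By Lemma \ref{conv}, the two constraints involving $\e$ are inactive. Minimality in $a\in C_0$ now gives the first component of \eqref{k3}. If $w$ is inward and $k$ is large, then $u_k+sw\in\WW$ for small $s\ge0$ by Lemma \ref{inward}$(a)$, and \eqref{k4} follows.
\end{proof}

\subsection*{Step 3: Passage to the limit}
Condition $(i)$ and the first part of $(iv)$ were obtained with \eqref{xi}.

{\it Bounds.} Since $\nu_k\sigma_k\ge0$, equation \eqref{k2} gives $\frac{d}{dt}\|p_k\|^2\ge-K\|p_k\|^2$. Together with $\|p_k(1)\|\le1$, this yields $\|p_k\|_\infty\le K$. The derivative $\vartheta_k\dot x_k$ of $\nabla\psi_k(x_k)$ is uniformly bounded, so \eqref{k2} also gives
\[
\big|\dot\sigma_k-\nu_k\|\nabla\psi_k(x_k)\|^2\big|\le K .
\]
Where $\nu_k\ne0$, it has the sign of $\sigma_k$, and $\|\nabla\psi_k(x_k)\|\ge\eta$ by \eqref{layer}. Hence $\eta^2|\nu_k|\le\frac{d}{dt}|\sigma_k|+K$ a.e. Integration gives $\|\nu_k\|_1\le K$, and then $\|\dot p_k\|_1\le K$.

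We may now pass to a subsequence along which $\lambda_k\to\lambda$, $\gamma_k\to\gamma$, $p_k\to\bp$ as in Helly's theorem, $\nu_k\,dt\to\bar\nu$ weakly* as measures, and
\[
(\zeta_k,\omega_k,\theta_k,\vartheta_k,\xi_k\vartheta_k)\longrightarrow(\bar\zeta,\bar\omega,\bar\theta,\vartheta_o,\Theta)\quad\text{weakly* in }L^\infty .
\]

{\it The matrices.} Fix $t$ and let $\Gamma(t):=\partial^2_\ell\psi(\bx(t))$. The matrix $\vartheta_k(t)$ is an average of $\nabla^2\psi$ over a ball that lies in $\inte C$ and shrinks to $\bx(t)$. By the definition and the convexity of $\Gamma(t)$, we get $d(\vartheta_k(t),\Gamma(t))\to0$. Mazur's lemma gives $\vartheta_o(t)\in\Gamma(t)$ a.e. The same argument, for $f$ and $\nabla\varphi$, gives the required inclusions for $(\bar\zeta,\bar\omega)$ and $\bar\theta$. Applied to $(\xi_k,\xi_k\vartheta_k)$ and the closed convex cones $\{(s,sA):s\ge0,\ A\in\Gamma(t)\}$, Mazur's lemma also gives $\Theta(t)\in\bar\xi(t)\Gamma(t)$ a.e. Put $\bar\vartheta:=\Theta/\bar\xi$ where $\bar\xi>0$, and $\bar\vartheta:=\vartheta_o$ elsewhere. Then $\bar\vartheta(t)\in\Gamma(t)$ and $\Theta=\bar\xi\bar\vartheta$ a.e.

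{\it Conditions $(ii)$--$(v)$.} Since $y_k\in\inte Q$, we have $\gamma\in\partial^L_\ell g(\bx(0),\bx(1))$. So \eqref{k1} and \eqref{k3} give $(ii)$ and $(v)$ in the limit. Since $p_k\to\bp$ in $L^1$ and $\nabla\psi_k(x_k)\to\nabla\psi(\bx)$ uniformly, testing \eqref{k2} against $h$ gives $(iii)$. On a compact subset of $I^-(\bx)$ we have $k\psi_k(x_k)<-4$, and hence $\nu_k=0$, for large $k$. Thus $\bar\nu$ is supported on $I^0(\bx)$. The functions $\xi_k\sigma_k$ converge weakly in $L^1$ to $\bar\xi\ip{\nabla\psi(\bx)}{\bp}$, while $\beta\le2\beta'$ gives $\|\xi_k\sigma_k\|_1\le2\|\nu_k\|_1/k\to0$. This proves $(iv)$.

{\it Condition $(vi)$.} Put $q:=\bar\omega\tran\bp$. By \eqref{k4} and Lemma \ref{conv}, $\int_0^1\ip{q}{w}\,dt\le0$ for every inward $w$. Lemma \ref{inward}$(b)$ gives $q(t)\in\conv N(t)$ a.e., which is the first assertion.

Now let all the sets $V(t):=U(t)\cap\bar B_{\e_o}(\bu(t))$ be $r$-prox-regular. Write a given $\pi\in N(t)$ as the limit of $\pi_i\in N^P_{U(t_i)}(z_i)$, with $(t_i,z_i)\to(t,\bu(t))$. For $u\in U(t)\cap B_{\e_o}(\bu(t))$, (H4.4) provides $u_i\in U(t_i)$ with $u_i\to u$. For large $i$, both $z_i$ and $u_i$ lie in $V(t_i)$, so $\ip{\pi_i}{u_i-z_i}\le\frac{\|\pi_i\|}{2r}\|u_i-z_i\|^2$. The limit of this inequality shows that $\pi\in N^P_{V(t)}(\bu(t))$. This cone is convex, so it contains $q(t)$ for a.e.\ $t$. For such $t$,
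\[
\ip{q(t)}{u-\bu(t)}\le\frac{\|q(t)\|}{\min\{\e_o,2r\}}\|u-\bu(t)\|^2\qquad\forall u\in U(t),
\]
by prox-regularity if $u\in V(t)$, and by the Cauchy--Schwarz inequality if $\|u-\bu(t)\|>\e_o$. This is the second assertion.

Finally, let $C_1=\R^n$. If $\lambda=0$, then $(v)$ gives $\bp(1)=0$, contrary to $(ii)$. So $\lambda>0$, and dividing $(\lambda,\bp,\bar\nu)$ by $\lambda$ preserves every condition except $(ii)$. Theorem \ref{thm} is proved. \qed

\section{Example}\label{example}
Hypothesis (H4.5) was used only in Lemma \ref{inward}$(b)$. The following data, with $n=m=2$, show that the theorem fails without it.
\begin{itemize}
\item $\psi(x):=\|x\|^2-1$, $\varphi$ is the indicator function of $C=\bar B$, and $f(t,x,u):=u$.
\item $C_0:=\{0\}$, $C_1:=\R^2$, and $g(x,y):=-y_1$.
\item $U(t):=\{sv(t):|s|\le1\}$, where $v(t):=(1,\alpha(t))$ and $\alpha$ is continuous and nowhere differentiable.
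\end{itemize}
If some $u\in\WW$ were nonzero at a point, then $\alpha=u_2/u_1$ would be absolutely continuous near that point, which is impossible. So $(\bx,\bu)=(0,0)$ is the only admissible pair, and it is optimal. All the hypotheses hold except (H4.5), since $N(t)$ is the line $v(t)^\perp$.

Here $I^0(\bx)=\emptyset$, $\bar\zeta=\bar\theta=0$, and $\bar\omega$ is the identity. Conditions $(ii)$--$(v)$ force $\lambda=\frac12$ and $\bp(t)=(\frac12,0)$ a.e. Then $\ip{\bar\omega(t)\tran\bp(t)}{v(t)}=\frac12$ a.e., and $(vi)$ fails.

\end{document}
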